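\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\sn}[1]{[\![#1]\!]}

\title{\bf How far can optimal weights be improved when aggregating many estimators?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a growing number of independent estimators, computed from balanced subsamples, whose targets are drawn from a common unknown distribution. The usual aggregate weights each of them by the inverse of its total variance. This paper determines by how much it can be beaten. First, the local asymptotic minimax variance over all procedures is found around models with Gaussian sampling error of the same order as the heterogeneity. This is done under moment conditions as in Guerre and Wang (2026), and also under an added normal approximation condition. For a scalar parameter with unequal sampling variances, the usual weights are efficient if and only if the heterogeneity has no skewness in the first case, and is Gaussian in the second. Second, a feasible estimator attains each bound, is never asymptotically worse than the usual one, and gives uniformly valid Gaussian inference. For standard estimators, this is proved when the number of subsamples is negligible relative to their size. Third, if the eigenvalues of the sampling variances lie within a factor $R$ of each other, the supremum of the variance ratio is exactly $(1+\sqrt R)^2/(4\sqrt R)$ for a scalar parameter, and $(1+R)^2/(4R)$ in every higher dimension. In the scalar case, sharp bounds in terms of kurtosis are also obtained.
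\end{abstract}

\section{Introduction}

Large data sets are often analysed piece by piece. Each city, firm or study returns an estimate with an estimated variance, and the results are averaged. When the parameter varies across pieces, the standard weight is the inverse of the heterogeneity variance plus the sampling variance (Cochran, 1954; DerSimonian and Laird, 1986). Guerre and Wang (2026), GW hereafter, prove that an estimated version of these \emph{adaptive} weights gives Gaussian inference uniformly in the amount of heterogeneity, and is asymptotically best within a class of weighted averages. They leave the distribution of the heterogeneity unspecified. We ask how much further the variance can be reduced by an arbitrary procedure.

To see why there is room, suppose that most subsamples share nearly the same parameter while a few depart from it widely. Sampling errors are best averaged with precision weights, and the departures with equal weights. A linear average has to compromise. A nonlinear one can recognise the departures and treat the two components separately. It can do so without bias, because the parameter has the same distribution in precise and imprecise subsamples.

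The question belongs first to meta-analysis and distributed estimation. Zeng and Lin (2015) study heterogeneity of the order of the sampling error, and show that the weighted average is at least as efficient as a joint maximum likelihood estimator built on normal random effects. Rukhin (2014) compares weighting rules in the normal model, and Zou and Ding (2026) justify the usual procedure without normal effects. Lee and Thompson (2008) and Sui and Tipton (2026) fit flexible effect distributions. Gu and Chen (2023) and Han, Shetty and Shkrob (2026) treat a common parameter with unknown variances. The closest efficiency result we know is that of Stijven and Gilbert (2025). They let effects depend freely on precision, and find that the model is then locally nonparametric, so that weighting brings no gain. We are not aware of an efficiency bound for identically distributed effects with an unknown law, which is the case studied by GW.

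A second connection is with estimation from higher moments. It is well known that quadratic estimating functions can beat generalised least squares under skewness (Crowder, 1987; Im and Schmidt, 2008; P\"otscher and Preinerstorfer, 2024), and that independence supplies further useful moments (Newey, 1988). Our first bound has the form found by Chamberlain (1987) for conditional moment restrictions. Our second uses the characteristic function identity behind heteroskedastic deconvolution (Delaigle and Meister, 2008). The estimator combines a regularised continuum of moments (Carrasco and Florens, 2000) with kernel control variates (Oates, Girolami and Chopin, 2017). The lower bound follows the tangent space method of Bickel et al.\ (1993).

Finally, there is a classical answer to the corresponding question for linear averages. If variances lie within a factor $R$, optimal weights improve on equal weights by at most the Kantorovich constant
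\[
K(R)=\frac{(1+R)^2}{4R},
\]
see Tukey (1948) and, for matrices, Marshall and Olkin (1990).

We obtain three results. First, Theorem \ref{Minimax} gives the exact local minimax variance around models where the heterogeneity and a Gaussian sampling error have the same order. Proposition \ref{Bounds} says when the adaptive weights reach it for a scalar parameter. Second, Theorem \ref{Inference} shows that a ridge regression attains the bound while keeping the uniform Gaussian inference of GW. For standard estimators it needs the same growth condition on the number of subsamples. Third, Theorem \ref{Gain} shows that the supremum of the improvement over the adaptive weights is the factor $K(\sqrt R)$ in dimension one, and $K(R)$ in all higher dimensions. Theorem \ref{Kurtosis} gives scalar counterparts under bounded kurtosis.

Sections \ref{Framework} and \ref{Assumptions} contain the setting and the assumptions. The results are in Section \ref{Results}, followed by a numerical example and some remarks. All proofs are in the Appendix.

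\section{Heterogeneity, control variates and weights}\label{Framework}

\paragraph{Subsamples.} There are $G=G_N\to\infty$ subsamples of sizes $n_g$, with total $N$ and average $n=N/G$. The design is balanced: the ratios $n_g/n$ stay bounded away from $0$ and $\infty$. Subsample $g$ has parameter $\theta_g=\theta+\delta_g\in\mathbb{R}^D$, with $D$ fixed, and reports an estimator $\widehat\theta_g$. The pairs $(\theta_g,\widehat\theta_g)$ are independent. Set
\[
\widehat\varepsilon_g=\widehat\theta_g-\E[\widehat\theta_g|\theta_g],\qquad \Omega_g(\theta_g)=n_g\Var(\widehat\theta_g|\theta_g).
\]
A symmetric estimator $\widehat\Omega_g$ of $\Omega_g(\theta_g)$ is also reported. All distributions may depend on $N$. The target is $\theta=\E\theta_g$, and $\Sigma=\Var(\delta_g)$. A bar denotes an average over $g$. We use the rescaled quantities
\[
X_g=\sqrt n(\delta_g+\widehat\varepsilon_g),\qquad V_g=\frac n{n_g}\Omega_g(\theta),\qquad \widehat V_g=\frac n{n_g}\widehat\Omega_g .
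\]
By Theorem 4.5 of GW, the error of their adaptive estimator, multiplied by $\sqrt N$, has asymptotic variance\footnote{GW evaluate the variance function at $\theta_g$ instead of $\theta$. The relative difference vanishes in probability.}
\[
\Lambda_{1,N}=\Big[\frac1G\sum_{g=1}^G(n\Sigma+V_g)^{-1}\Big]^{-1}.
\]

\paragraph{The limit model.} When $n\Sigma$ converges and the estimators are asymptotically normal, a randomly chosen pair $(X_g,V_g)$ behaves like $(Y,V)$, where
\[
Y=U+V^{1/2}Z,\qquad U\sim H,\quad V\sim F,\quad Z\sim\mathcal N(0,\Id)\quad\text{are independent.}
\]
Call $(H,F)$ \emph{admissible} if $H$ is centered with a nonsingular variance $S$ and a finite eighth moment, and $F$ has compact support in the positive definite matrices.

\paragraph{Control variates.} Consider three families of functions of $(y,v)$:
\begin{gather*}
\mathcal F_1=\{y_j\}_{j\le D},\qquad \mathcal F_2=\mathcal F_1\cup\{y_jy_k-v_{jk}\}_{j,k\le D},\\
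\mathcal F_\infty=\mathcal F_2\cup\{e^{t'vt/2}\cos t'y,\ e^{t'vt/2}\sin t'y\}_{t\in\mathbb{R}^D}.
\end{gather*}
Each such $\phi$ satisfies
\begin{equation}\label{Heat}
\E\,\phi(x+v^{1/2}Z,v)=\phi(x,0),\qquad \E[v^{1/2}Z\,\phi(x+v^{1/2}Z,v)]=v\nabla\phi(x,0),
\end{equation}
where $\nabla$ acts on the first argument and the second identity is Gaussian integration by parts. In particular $\E[\phi(Y,V)|V]$ is constant, whatever $H$ is. Let $\mathcal C_m$ be the closed linear span in $L^2$ of the variables
\begin{equation}\label{Gen}
\alpha(V)\{\phi(Y,V)-\E\phi(Y,V)\},\qquad \phi\in\mathcal F_m,\quad \alpha\text{ bounded},\quad \E\alpha(V)=0 .
\end{equation}
Let $\Lambda_m=\Lambda_m(H,F)$ be the variance of the residual from projecting $Y$ on $\mathcal C_m$:
\[
u'\Lambda_mu=\min_{c\in\mathcal C_m}\E(u'Y-c)^2,\qquad u\in\mathbb{R}^D .
\]
The case $m=1$ is linear weighting, and $\Lambda_1=(\E(S+V)^{-1})^{-1}$ is the limit of $\Lambda_{1,N}$. The matrices $\Lambda_2$ and $\Lambda_\infty$ will be our efficiency bounds.

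\paragraph{The estimator.} Collect the functions above in the Hilbert space valued maps
\[
\Phi_2(y,v)=(y,\ yy'-v),\qquad \Phi_\infty(y,v)=\big(y,\ yy'-v,\ t\mapsto e^{it'y+t'vt/2}\big).
\]
We call their components the linear, quadratic and Fourier blocks. The last one lies in $L^2(e^{-\|t\|^4}dt)$, viewed as a real Hilbert space. Let $A$ be the feature map of the Gaussian kernel, $\langle A(v),A(w)\rangle=\exp\{-\mathrm{tr}[(v-w)^2]/2\}$. It is bounded and Lipschitz, and the functions $\langle a,A(\cdot)\rangle$ are dense in the continuous functions on any compact set (Steinwart, 2001). Define
\begin{gather*}
\widehat Y_g=\sqrt n\,\big(\widehat\theta_g-\overline{\widehat\theta}\,\big),\qquad \widehat\sigma^2=1+\overline{\|\widehat Y\|^2},\\
\widehat c_g=\widehat\sigma^{-3}\Big\{A(\widehat V_g)-\overline{A(\widehat V)}\Big\}\otimes\Big\{\Phi_m(\widehat Y_g,\widehat V_g)-\overline{\Phi_m(\widehat Y,\widehat V)}\Big\}.
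\end{gather*}
For $m\in\{2,\infty\}$, the estimator $\widetilde\theta_m$ is the intercept $\tau$ in the ridge regression
\begin{equation}\label{Ridge}
\min_{\tau,B}\ \frac1G\sum_{g=1}^G\|\widehat\theta_g-\tau-B\widehat c_g\|^2+\lambda_N\|B\|_{HS}^2,
\end{equation}
where $B$ is a linear map into $\mathbb{R}^D$ and $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. Let $\widehat\Lambda_m$ be $n$ times the empirical variance of the residuals. The regressors enter only through the $G\times G$ matrix of their inner products. The factor $\widehat\sigma^{-3}$ switches the correction off under strong heterogeneity, where the dependence of $\widehat\Omega_g$ on $\theta_g$ would bias it.

The estimator $\widetilde\theta_m$ is itself a weighted average of the $\widehat\theta_g$. Its weights vary with $\widehat\theta_g$ on the scale $n^{-1/2}$, which places it outside the class covered by the optimality statement of GW.

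\section{Main assumptions}\label{Assumptions}

Fix $\kappa>1$ and $\gamma\in(0,1/2]$, and write $\|\xi\|_p=(\E\|\xi\|^p)^{1/p}$.

\subparagraph{Assumption He.} \emph{The $\delta_g$ are i.i.d.\ and centered, with $\|\Sigma\|\le\kappa$. Either $\Sigma=0$, or $\|\Sigma\|\|\Sigma^{-1}\|\le\kappa$ and $\|\Sigma^{-1/2}\delta_g\|_8\le\kappa$.}

\subparagraph{Assumption E.} \emph{$\|\E[\widehat\theta_g|\theta_g]-\theta_g\|\le\kappa n^{-1/2-\gamma}$ and $\|\sqrt{n_g}\,\widehat\varepsilon_g\|_8\le\kappa$.}

\subparagraph{Assumption V.} \emph{On a convex set containing the values of $\theta_g$, the function $\Omega_g(\cdot)$ is $\kappa$-Lipschitz with eigenvalues in $[1/\kappa,\kappa]$. Moreover $\|\widehat\Omega_g-\Omega_g(\theta_g)\|_4\le\kappa n^{-\gamma}$.}

\subparagraph{Assumption N.} \emph{For all $t\in\mathbb{R}^D$,}
\[
\big|\E[e^{it'\sqrt{n_g}\widehat\varepsilon_g}|\theta_g]-e^{-t'\Omega_g(\theta_g)t/2}\big|\le\kappa(1+\|t\|^3)n^{-\gamma}.
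\]

Let $\mathcal D_2$ be the class of data generating processes satisfying Assumptions He, E and V. Let $\mathcal D_\infty$ be the subclass which also satisfies Assumption N.

\subparagraph{Relation with GW.} Up to the value of $\kappa$, the first three assumptions follow from those with the same names in GW, with $\gamma=\min(b-1/2,v,1/2)$. Here $n^{-b}$ is the order of the bias, and $n^{-v}$ is that of the gap between the exact and asymptotic variances. We require $G=o(n^{2\gamma})$. This is the growth condition of their Theorem 4.5 when $v\ge\min(b,1)-1/2$, and is stronger otherwise. In the standard case $b\geq 1$, $v\ge1/2$, it reads $G=o(n)$.

\subparagraph{Normal approximation.} GW do not impose Assumption N. By Lindeberg's replacement argument, it holds if, given $\theta_g$, $\sqrt{n_g}\,\widehat\varepsilon_g$ is a normalised sum of centered i.i.d.\ terms with bounded third moments, plus a remainder which is uniformly $O(n^{-\gamma})$ in $L^2$.

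\subparagraph{Neighbourhoods.} Let $J$ be uniform on $\{1,\dots,G\}$ and independent of everything else. For admissible $(H,F)$, let $\mathcal D_m(\epsilon)$ consist of the processes in $\mathcal D_m$ such that $\|n\Sigma-S\|\le\epsilon$ and the laws of $(X_J,V_J)$ and $(Y,V)$ are within Prokhorov distance $\epsilon$.

\section{Main results}\label{Results}

We first compare the matrices $\Lambda_m$. We then show that $\Lambda_m$ can be attained and cannot be improved over $\mathcal D_m$. The last two theorems measure its distance to $\Lambda_1$.

\subsection{When nonlinear aggregation helps}

Define
\[
\Lambda_{\min}=S+(\E V^{-1})^{-1}.
\]
This is the variance obtained by averaging $U$ with equal weights and $V^{1/2}Z$ with precision weights, as if the two could be separated.

\begin{proposition}\label{Bounds}
Let $(H,F)$ be admissible.

(i) $\Lambda_{\min}\preceq\Lambda_\infty\preceq\Lambda_2\preceq\Lambda_1$. For given $S$ and $F$, there are finitely supported laws $H$ for which $\Lambda_2$ is arbitrarily close to $\Lambda_{\min}$.

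(ii) Suppose that $D=1$ and $F$ is not a point mass. Then $\Lambda_2=\Lambda_1$ if and only if $\E U^3=0$, and $\Lambda_\infty=\Lambda_1$ if and only if $H$ is Gaussian.
\end{proposition}

The two ends of the chain in (i) coincide if $F$ is a point mass. Their ratio also tends to one when $S$ tends to zero, or when its smallest eigenvalue diverges. The gain therefore comes from heterogeneity and sampling error of comparable size. The mortgage application of GW is of this kind: correcting for sampling error reduces the standard deviation of their main coefficient from $0.42$ to $0.25$.

\subsection{Uniform inference}

\begin{theorem}\label{Inference}
Let $m\in\{2,\infty\}$. Suppose that the subsamples are balanced, and that $G\to\infty$ with $G=o(n^{2\gamma})$. Put $r_N=G^{-1/2}+G^{1/2}n^{-\gamma}$, and let $\lambda_N\to0$ with $r_N=o(\lambda_N^3)$. There are nonrandom positive definite matrices $\Lambda_{m,N}$, depending on the process, such that:

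(i) Uniformly over $\mathcal D_m$,
\[
\Lambda_{m,N}^{-1/2}\sqrt N(\widetilde\theta_m-\theta)\stackrel d\longrightarrow\mathcal N(0,\Id),\qquad
\Lambda_{m,N}^{-1/2}\widehat\Lambda_m\Lambda_{m,N}^{-1/2}\stackrel{\Prob}\longrightarrow\Id .
\]

(ii) Uniformly over $\mathcal D_m$, $\Lambda_{m,N}\preceq(1+o(1))\Lambda_{1,N}$.

(iii) For all admissible $(H,F)$ and all $u$,
\[
\lim_{\epsilon\downarrow0}\limsup_N\sup_{\mathcal D_m(\epsilon)}u'\Lambda_{m,N}u\le u'\Lambda_mu .
\]
\end{theorem}

One may take $\lambda_N=r_N^{1/4}$. By (i), the usual $t$ and Wald statistics based on $\widehat\Lambda_m/N$ are uniformly valid, from homogeneity to strong heterogeneity. By (ii), nothing is lost to first order against the adaptive weights. By (iii) and Proposition \ref{Bounds}, something is gained whenever a scalar parameter is skewed and the sampling variances differ. This gain does not need Assumption N.

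\subsection{Optimality among all procedures}

\begin{theorem}\label{Minimax}
Suppose that the conditions of Theorem \ref{Inference} hold, that $(H,F)$ is admissible, and that $\kappa$ is large enough given $(H,F)$ and the bounds on $n_g/n$. Let $\mathcal L\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. Then, for all $u\neq0$,
\begin{align*}
&\lim_{\epsilon\downarrow0}\liminf_N\inf_T\sup_{\mathcal D_m(\epsilon)}\E\,\mathcal L\big(\sqrt N(T-u'\theta)\big)\\
&\qquad=\lim_{\epsilon\downarrow0}\limsup_N\sup_{\mathcal D_m(\epsilon)}\E\,\mathcal L\big(\sqrt Nu'(\widetilde\theta_m-\theta)\big)
=\E\,\mathcal L\big(\mathcal N(0,u'\Lambda_mu)\big),
\end{align*}
where $T$ ranges over all estimators based on $(\widehat\theta_g,\widehat\Omega_g)_{g\le G}$.
\end{theorem}

Applied to the midpoint of a confidence interval, the theorem shows that the half-length $z_{1-\alpha/2}(u'\Lambda_mu/N)^{1/2}$ cannot be uniformly shortened by a fixed factor over these neighbourhoods while keeping coverage $1-\alpha$.

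The lower bound is proved with unbiased estimators and known variances, so bias correction and sample splitting cannot lower it. For $m=\infty$, the least favourable processes can be generated by subsamples of $\mathcal N(\theta_g,\Omega_g)$ observations with known $\Omega_g$, whose means are sufficient. Access to those observations does not lower the bound either.

\subsection{The largest gain}

Say that $F$ has \emph{spread} at most $R$ if $a\,\Id\preceq V\preceq Ra\,\Id$ almost surely, for some $a>0$.

\begin{theorem}\label{Gain}
Let $m\in\{2,\infty\}$ and $R\ge1$. Over admissible $(H,F)$ with spread at most $R$,
\[
\sup_{H,F}\ \max_{u\ne0}\frac{u'\Lambda_1u}{u'\Lambda_mu}=
\begin{cases}
K(\sqrt R)=\dfrac{(1+\sqrt R)^2}{4\sqrt R}&\text{if }D=1,\\[3mm]
K(R)=\dfrac{(1+R)^2}{4R}&\text{if }D\ge2 .
\end{cases}
\]
\end{theorem}

For $R=100$ the two constants are about $3.0$ and $25.5$. The proof shows that equal weights also lose at most $K(R)$ against $\Lambda_m$. For a vector parameter, the worst-case efficiency of the adaptive weights is thus no better than that of equal weights.

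The suprema are approached with increasingly skewed laws $H$ and, when $D\ge2$, increasingly ill-conditioned $S$. Each of these models satisfies the assumptions for some $\kappa$, but $\kappa$ grows along the sequence. For a scalar parameter, Assumption He and H\"older's inequality bound the kurtosis $\E U^4/S^2$ by $\kappa^{8/3}$. The next result quantifies the effect of such a bound.

For $D=1$, let $\Delta_m(R,\beta)$ be the supremum of $\Lambda_1/\Lambda_m$ over admissible pairs with spread at most $R$ and kurtosis at most $\beta$. The value $R=\infty$ leaves the spread unrestricted.

\begin{theorem}\label{Kurtosis}
Let $D=1$. Then
\[
\Delta_2(\infty,\beta)=1+\frac{\beta-1}{6+\sqrt{8\beta+24}}\ \text{ for all }\beta\ge1,\qquad
\Delta_\infty(\infty,\beta)\sim\frac{\beta}{2\log\beta}\ \text{ as }\beta\to\infty .
\]
Moreover, for an absolute constant $c_0>0$, all $R,\beta\ge1$ and $m\in\{2,\infty\}$,
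\[
c_0\le\frac{\Delta_m(R,\beta)}{\min\{K(\sqrt R),\Delta_m(\infty,\beta)\}}\le1 .
\]
\end{theorem}

Approximate normality of the subsample estimators plays no role for linear averages. Here it raises the largest possible gain from order $\sqrt\beta$ to order $\beta/\log\beta$.

\section{Numerical illustration}\label{Example}

The following laws also serve in the proofs. For $r\ge1$, let $F_r$ put mass $1/(r+1)$ at $1/r$ and the remaining mass at $r$. Its spread is $r^2$ and $\E V^{-1}=1$. When $S=1$,
\begin{equation}\label{Fr}
\Lambda_{\min}=2,\qquad\Lambda_1=2K(r).
\end{equation}
For $L\ge1$, let $H_L$ put mass $1/(1+L^2)$ at $L$ and the remaining mass at $-1/L$. It is centered with unit variance. With $\ell=L-1/L$,
\begin{equation}\label{HL}
U^2=1+\ell U,\qquad\E U^3=\ell,\qquad\E U^4=1+\ell^2\le L^2 .
\end{equation}
For $D=1$, generalised least squares gives the explicit formula
\[
\Lambda_2=\big[(\E\,\Xi(V)^{-1})^{-1}\big]_{11},\qquad
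\Xi(v)=\begin{pmatrix}S+v&\E U^3\\ \E U^3&\Var(U^2)+4Sv+2v^2\end{pmatrix}.
\]
The table reports asymptotic variances at $(H_L,F_{10})$. With about one subsample in a hundred departing from the rest, $\widetilde\theta_2$ removes $46\%$ of the variance left by the adaptive weights.

\begin{center}
\begin{tabular}{lccccc}
\toprule
Skewness $\ell$&0&3&10&30&$\to\infty$\\
Mass at $L$&0.5&0.084&0.0097&0.0011&$\to0$\\
\midrule
Equal weights&10.10&10.10&10.10&10.10&10.10\\
Adaptive weights, $\Lambda_1$&6.05&6.05&6.05&6.05&6.05\\
Estimator $\widetilde\theta_2$, $\Lambda_2$&6.05&5.37&3.25&2.19&2.00\\
\bottomrule
\end{tabular}
\end{center}

\section{Concluding remarks}

Identically distributed heterogeneity carries information that linear weights leave unused. We have determined how much, and shown that it can be extracted from the reported estimates and variances without giving up uniform Gaussian inference.

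The gain relies on that assumption more heavily than the adaptive weights do. If the heterogeneity variance, or for $\widetilde\theta_\infty$ the shape of its distribution, changes with precision, the control variates are no longer centered and the estimator can be biased. Chen (2022) discusses such dependence in applications. Our results are also first-order ones. The condition on $\lambda_N$ has not been optimised, and we have not studied its choice in finite samples.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bickel, P., Klaassen, C., Ritov, Y. and Wellner, J. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16, 797--834.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics} 34, 305--334.

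Chen, J. (2022). Empirical Bayes when estimation precision predicts parameters. arXiv:2212.14444.

Cochran, W. (1954). The combination of estimates from different experiments. \emph{Biometrics} 10, 101--129.

Crowder, M. (1987). On linear and quadratic estimating functions. \emph{Biometrika} 74, 591--597.

Delaigle, A. and Meister, A. (2008). Density estimation with heteroscedastic error. \emph{Bernoulli} 14, 562--579.

DerSimonian, R. and Laird, N. (1986). Meta-analysis in clinical trials. \emph{Controlled Clinical Trials} 7, 177--188.

Gu, J. and Chen, S. X. (2023). Distributed statistical inference under heterogeneity. \emph{Journal of Machine Learning Research} 24(387), 1--57.

Guerre, E. and Wang, Y. (2026). Aggregating many estimators using estimated weights. arXiv:2609.19415.

Han, Y., Shetty, A. and Shkrob, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.

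Im, K. S. and Schmidt, P. (2008). More efficient estimation under non-normality when higher moments do not depend on the regressors, using residual augmented least squares. \emph{Journal of Econometrics} 144, 219--233.

Lee, K. and Thompson, S. (2008). Flexible parametric models for random-effects distributions. \emph{Statistics in Medicine} 27, 418--434.

Marshall, A. and Olkin, I. (1990). Matrix versions of the Cauchy and Kantorovich inequalities. \emph{Aequationes Mathematicae} 40, 89--93.

Newey, W. (1988). Adaptive estimation of regression models via moment restrictions. \emph{Journal of Econometrics} 38, 301--339.

Oates, C., Girolami, M. and Chopin, N. (2017). Control functionals for Monte Carlo integration. \emph{Journal of the Royal Statistical Society B} 79, 695--718.

P\"otscher, B. and Preinerstorfer, D. (2024). A comment on: ``A modern Gauss--Markov theorem''. \emph{Econometrica} 92, 913--924.

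Rukhin, A. (2014). Restricted likelihood representation and decision-theoretic aspects of meta-analysis. \emph{Bernoulli} 20, 1979--1998.

Steinwart, I. (2001). On the influence of the kernel on the consistency of support vector machines. \emph{Journal of Machine Learning Research} 2, 67--93.

Stijven, F. and Gilbert, P. (2025). Evaluation of surrogate endpoints based on meta-analysis with surrogate indices. arXiv:2509.01737.

Sui, D. and Tipton, E. (2026). Meta-analysis without normality: estimating the true effect distribution with penalized Gaussian mixtures. arXiv:2604.27887.

Tukey, J. (1948). Approximate weights. \emph{Annals of Mathematical Statistics} 19, 91--92.

van der Vaart, A. and Wellner, J. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Zeng, D. and Lin, D. Y. (2015). On random-effects meta-analysis. \emph{Biometrika} 102, 281--294.

Zou, M. and Ding, P. (2026). Bias-aware meta-analysis: beyond fixed-effect and random-effects meta-analyses. arXiv:2610.32183.
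\par}

\appendix
\numberwithin{equation}{section}
\section{Proof section}

\subsection{Proof of Proposition \ref{Bounds}}

\paragraph{The ordering.} The spaces $\mathcal C_m$ are nested, so only the first inequality needs proof. Let $W=(\E V^{-1})^{-1}V^{-1}$ and $Y^\circ=U+WV^{1/2}Z$. Then $\E W=\Id$ and $\Var(Y^\circ)=\E[Y^\circ Y']=\Lambda_{\min}$. For $c$ as in \eqref{Gen}, \eqref{Heat} gives
\[
\E[cY^\circ]=\E\alpha(V)\,\big\{\E[U\phi(U,0)]+(\E V^{-1})^{-1}\E\nabla\phi(U,0)\big\}=0 .
\]
Hence $\E[(u'Y-c)\,u'Y^\circ]=u'\Lambda_{\min}u$ for all $c\in\mathcal C_\infty$. The Cauchy--Schwarz inequality yields $\E(u'Y-c)^2\ge u'\Lambda_{\min}u$.

\paragraph{Approaching $\Lambda_{\min}$.} The spaces $\mathcal C_m$ are unchanged by a rotation, so take $S$ diagonal. Let the $U_j/\sqrt{S_{jj}}$ be independent with law $H_L$, and set $Q_j=(Y_j^2-V_{jj}-S_{jj})/(\ell\sqrt{S_{jj}})$. By \eqref{HL}, $\|Q-U\|_2=O(1/\ell)$. Consider
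\begin{equation}\label{Split}
\psi=WY+(\Id-W)Q=Y^\circ+(\Id-W)(Q-U).
\end{equation}
The coordinates of $Y-\psi=(\Id-W)(Y-Q)$ lie in $\mathcal C_2$. Thus $\Lambda_2\preceq\E[\psi\psi']$, which tends to $\Lambda_{\min}$ as $L\to\infty$.

\paragraph{Equality.} The residual of $Y$ on $\mathcal C_1$ is $\Lambda_1Y/(S+V)$, and $\Lambda_m=\Lambda_1$ exactly when it is orthogonal to $\mathcal C_m$. By \eqref{Heat}, this means that for all $\phi\in\mathcal F_m$
\[
\frac{\E[Y\phi(Y,V)|V]}{S+V}=\frac{\E[U\phi(U,0)]+V\,\E\nabla\phi(U,0)}{S+V}
\]
is almost surely constant. As $V$ is not constant, this is equivalent to $\E[U\phi(U,0)]=S\,\E\nabla\phi(U,0)$. The equation always holds for $\phi(x,0)=x$. For $x^2$ it reads $\E U^3=0$. For $e^{itx}$ it reads $\chi'(t)=-St\chi(t)$, where $\chi$ is the characteristic function of $H$. The last equation holds for all $t$ if and only if $H$ is Gaussian.\hfill$\Box$

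\subsection{Proof of Theorem \ref{Inference}}

We argue along an arbitrary sequence of processes in $\mathcal D_m$, which gives uniformity. Constants $C$ depend only on $\kappa$, $D$ and the bounds on $n_g/n$. Write $\lambda=\lambda_N$, $\Phi=\Phi_m$, and
\[
Y_g=\sqrt n(\widehat\theta_g-\theta),\qquad V_g^*=\frac n{n_g}\Omega_g(\theta_g),\qquad\sigma^2=1+\E\|X_J\|^2 .
\]
Since $\Var(X_g)=n\Sigma+\E V_g^*$, the assumptions give $\sigma^2\asymp1+\|n\Sigma\|$ and
\begin{gather*}
\Var(X_g)\succeq\sigma^2\Id/C,\qquad\|X_g\|_8\le C\sigma,\qquad\|Y_g-X_g\|\le Cn^{-\gamma},\\
\|V_g^*-V_g\|_4\le C\sigma n^{-1/2},\qquad\|\widehat V_g-V_g^*\|_4\le Cn^{-\gamma}.
\end{gather*}
The probability that $\|\widehat V_g-V_g^*\|>1$ for some $g$ is at most $CGn^{-4\gamma}\to0$. Replacing $\widehat V_g$ by $V_g^*$ for such $g$, we may assume that $\|\widehat V_g\|\le C$.

For an array $z=(z_g)$ in a Hilbert space, define the norm
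\[
\sn z=\sqrt G\,\|\overline z\|+\big(\overline{\|z\|^2}\big)^{1/2}.
\]

\paragraph{Independent approximations of the regressors.} Let $\mu_N=\E\Phi(\sqrt n\delta_g,0)$, which does not depend on $g$. Then
\begin{equation}\label{Mean}
\|\E\Phi(X_g,V_g)-\mu_N\|\le C\sigma n^{-\gamma}.
\end{equation}
Indeed, the difference is $0$ in the linear block and $\E V_g^*-V_g$ in the quadratic block. In the Fourier block, conditioning on $\theta_g$ and using Assumption N bounds it by $C(1+\|t\|^3)e^{C\|t\|^2}\sigma n^{-\gamma}$.

Set $f_g=\Phi(X_g,V_g)-\E\Phi(X_g,V_g)$ and $\widehat f_g=\Phi(Y_g,\widehat V_g)-\mu_N$. Set also $a_g=A(V_g)-\overline{A(V)}$ and $\widehat a_g=A(\widehat V_g)-\overline{A(\widehat V)}$, whose norms are at most $2$. For bounded $v$, the Fourier block is bounded and Lipschitz in $(y,v)$. Therefore
\[
\|f_g\|_4+\|\widehat f_g\|_4\le C\sigma^2,\qquad\|\widehat f_g-f_g\|_4+\|\widehat a_g-a_g\|_4\le C\sigma n^{-\gamma}.
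\]
The variables $c_g=\sigma^{-3}a_g\otimes f_g$ are independent and centered, with $\|c_g\|_4\le C$. Hence $\sn c=\OP(1)$. By H\"older's inequality, $d_g=\sigma^{-3}\widehat a_g\otimes\widehat f_g$ satisfies $\|d_g-c_g\|_2\le Cn^{-\gamma}$, so $\sn{d-c}=\OP(r_N)$. Three operations turn $d$ into $\widehat c$.

\begin{enumerate}
\item Subtract from $\widehat f_g$ its average, which is $\OP(\sigma^2G^{-1/2})$. The $\widehat a_g$ sum to zero, so the mean of the array is unchanged. The change in $\sn\cdot$ is $\OP(G^{-1/2})$.
\item Replace $Y_g$ by $\widehat Y_g=Y_g-\overline Y$. The centered linear block is unchanged. The Fourier block is multiplied by $e^{-it'\overline Y}$. This isometry is common to all $g$ and affects neither the intercept nor the residuals of \eqref{Ridge}, so we omit it from $\widehat c$. The quadratic block changes by a linear map, of norm at most $2\|\overline Y\|=\OP(\sigma G^{-1/2})$, applied to the linear block. The linear blocks of $f_g$ and $\widehat f_g$ are of order $\sigma$ instead of $\sigma^2$, so the bounds above show that the linear block of the array has norm $\sn\cdot=\OP(1/\sigma)$. The change is again $\OP(G^{-1/2})$.
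\item Multiply by $(\sigma/\widehat\sigma)^3$, which is $1+\OP(G^{-1/2})$ by Chebyshev's inequality.
\end{enumerate}
With $x_g=X_g/\sigma$ and $\widehat x_g=Y_g/\sigma$, we conclude that
\begin{equation}\label{Close}
\sn{\widehat c-c}+\sn{\widehat x-x}=\OP(r_N).
\end{equation}

\paragraph{The population regression.} Let $P$ map a feature vector $\zeta$ to $\langle\zeta,c_J\rangle\in L^2$. Put
\[
\Gamma=P^*P,\quad M=\E[x_J\langle c_J,\cdot\rangle],\quad B=M(\Gamma+\lambda)^{-1},\quad e_g=x_g-Bc_g,\quad\Psi=\E[e_Je_J'],
\]
and $\Lambda_{m,N}=\sigma^2\Psi$. The vector $B^*u$ minimises $\E(u'x_J-P\zeta)^2+\lambda\|\zeta\|^2$. Comparison with $0$ gives $\|B\|\le C\lambda^{-1/2}$. Comparison with $\sigma^2\zeta$ gives, for every $\zeta$,
\begin{equation}\label{Oracle}
u'\Lambda_{m,N}u\le\E\big(u'X_J-\langle\zeta,a_J\otimes f_J\rangle\big)^2+\lambda\sigma^6\|\zeta\|^2 .
\end{equation}
Moreover $u'e_J=\lambda(PP^*+\lambda)^{-1}u'x_J$ and $\|P\|\le C$, so that $\Psi\succeq\lambda^2\Id/C$.

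\paragraph{Part (i).} Let $\widehat\Gamma$ and $\widehat M$ be the empirical covariance operators of $\widehat c$ with itself and of $\widehat x$ with $\widehat c$. By \eqref{Close} and Chebyshev's inequality in Hilbert--Schmidt norm, they are within $\OP(r_N)$ of $\Gamma$ and $M$. Thus $\widehat B=\widehat M(\widehat\Gamma+\lambda)^{-1}$ satisfies
\[
\widehat B-B=\{\widehat M-M-B(\widehat\Gamma-\Gamma)\}(\widehat\Gamma+\lambda)^{-1}=\OP(r_N\lambda^{-3/2}).
\]
The regression \eqref{Ridge} is equivariant under shifts and rescalings of the dependent variable. The array $\widehat e_g=\widehat x_g-\widehat B\widehat c_g$ therefore has mean $\sqrt n(\widetilde\theta_m-\theta)/\sigma$ and empirical variance $\widehat\Lambda_m/\sigma^2$. By \eqref{Close},
\[
\sn{\Psi^{-1/2}(\widehat e-e)}=\OP(r_N\lambda^{-5/2})=o_{\Prob}(1).
\]
The variables $z_g=\Psi^{-1/2}e_g$ are independent and centered, with average variance $\Id$ and $\E\|z_g\|^4\le C\lambda^{-6}=o(G)$. Lyapunov's theorem gives $\sqrt G\,\overline z\stackrel d\to\mathcal N(0,\Id)$, and Chebyshev's inequality gives $\overline{zz'}\stackrel{\Prob}\to\Id$. This proves (i).

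\paragraph{Part (ii).} It suffices to consider subsequences. If $\sigma\to\infty$, then \eqref{Oracle} with $\zeta=0$ gives $\Lambda_{m,N}\preceq n\Sigma+C\,\Id$. Also $\Lambda_{1,N}\succeq n\Sigma$, whose smallest eigenvalue diverges by Assumption He. The claim follows.

Otherwise we may assume that $n\Sigma\to S\succeq0$, that $V_J\stackrel d\to V$, and that the unit vector at which the two matrices are compared converges to some $u$. Fix $\zeta$ in the linear block. The right side of \eqref{Oracle} tends to
\[
\E\big[(u-\alpha(V))'(S+V)(u-\alpha(V))\big],
\]
where the coordinates of $\alpha$ can be any functions $\langle a,A(\cdot)-\E A(V)\rangle$. These are dense among the centered square integrable functions of $V$. The infimum over $\zeta$ is thus $u'(\E(S+V)^{-1})^{-1}u=\lim u'\Lambda_{1,N}u$.

\paragraph{Part (iii).} Take any subsequence of processes in $\mathcal D_m(\epsilon_N)$ with $\epsilon_N\to0$. Then $\sigma$ is bounded and $(X_J,V_J)\stackrel d\to(Y,V)$. The eighth moments give uniform integrability. By \eqref{Mean}, for fixed $\zeta$ the right side of \eqref{Oracle} tends to $\E(u'Y-c_\zeta)^2$, where
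\[
c_\zeta=\big\langle\zeta,\{A(V)-\E A(V)\}\otimes\{\Phi(Y,V)-\E\Phi(Y,V)\}\big\rangle .
\]
Every variable \eqref{Gen} is an $L^2$ limit of such $c_\zeta$: approximate $\alpha$ as above and, in the Fourier block, average over a shrinking ball around $t$. Taking the infimum over $\zeta$ proves (iii).\hfill$\Box$

\subsection{Proof of Theorem \ref{Minimax}}

The first expression in the theorem is at most the second. The second is at most the third by Theorem \ref{Inference}(i) and (iii). It remains to bound the first from below.

\paragraph{Smoothing $H$.} Let $\omega$ be the probability density proportional to $(1+\|x\|)^{-D-9}$, which has a finite eighth moment. Let $\rho=H*\omega$, and $H^\eta=(1-\eta)H+\eta\rho(x)dx$ for small $\eta>0$. By \eqref{Heat}, $u'\Lambda_mu$ is the infimum of $\E\,\Var(\psi(Y,V)|V)$ over the functions $\psi=u'y-\sum_k\alpha_k(v)\phi_k(y,v)$, with $\alpha_k,\phi_k$ as in \eqref{Gen}. This class does not depend on $H$. Variances are concave under mixing, so
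\begin{equation}\label{Concave}
\Lambda_m(H^\eta,F)\succeq(1-\eta)\Lambda_m(H,F).
\end{equation}
From now on $U\sim H^\eta$, and $\mathcal C_m$ refers to this law.

\paragraph{Submodels.} For $m=\infty$, consider the scores $s=h(U)$, with $h$ bounded and centered. For $m=2$, consider the finite sums
\[
s=h(U)+\sum_kh_k(U,V)q_k(Z),
\]
where in addition the $h_k,q_k$ are bounded, and each $q_k(Z)$ is orthogonal to all polynomials in $Z$ of degree at most two. Put $\dot s(Y,V)=\E[s|Y,V]$, and suppose $\E\dot s^2>0$. By the strong law, there is a deterministic sequence $V_g$ in the support of $F$ whose empirical law tends to $F$, and such that $G^{-1}\sum_g\E[\dot s^2|V=V_g]\to\E\dot s^2$.

For real $\tau$ and large $N$, let the $(U_g,Z_g)$ be independent, with density $1+\tau G^{-1/2}s$ relative to $H^\eta\otimes\mathcal N(0,\Id)$, where $s$ is evaluated at $V=V_g$. Define
\[
\sqrt n\,\theta_g=U_g,\qquad\sqrt n\,\widehat\theta_g=U_g+V_g^{1/2}Z_g,\qquad\widehat\Omega_g=n_gV_g/n .
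\]
The $U_g$ are i.i.d.\ with density $1+\tau G^{-1/2}h$. Given $U_g$, the vector $Z_g$ has mean zero and variance $\Id$, and it is Gaussian if $m=\infty$. So $\widehat\theta_g$ is unbiased for $\theta_g$, and $\widehat\Omega_g=\Omega_g$. For large $N$, the assumptions hold with a constant $\kappa$ which does not depend on $s$, $\tau$ or $\eta\le1/2$. Given $\epsilon$, for all small $\eta$ and each fixed $(s,\tau)$, the process thus lies in $\mathcal D_m(\epsilon)$ for large $N$. Its parameter is
\[
\sqrt N\,u'\theta=\tau\E[u'Uh(U)]=\tau\E[u'Ys]=\tau\E[u'Y\dot s].
\]

The likelihood ratio of the observations is $\prod_g\{1+\tau G^{-1/2}\dot s(\sqrt n\widehat\theta_g,V_g)\}$. As $\dot s$ is bounded and conditionally centered, its logarithm under $\tau=0$ is $\tau\xi_N-\tau^2I/2+o_{\Prob}(1)$, where $I=\E\dot s^2$ and $\xi_N\stackrel d\to\mathcal N(0,I)$.

We use the H\'ajek--Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Under this expansion, if $\sqrt Nu'\theta=\tau d$, every estimator sequence satisfies
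\[
\sup_{\mathcal K\text{ finite}}\liminf_N\max_{\tau\in\mathcal K}\E_\tau\mathcal L\big(\sqrt N(T_N-u'\theta)\big)\ge\E\mathcal L\big(\mathcal N(0,d^2/I)\big).
\]
Here $d^2/I=(\E[u'Y\dot s])^2/\E\dot s^2$.

Let $L_0^2$ be the space of square integrable $f(Y,V)$ with $\E[f|V]=0$. Let $\mathcal T_m\subset L_0^2$ be the closure of the linear space of all $\dot s$. We show below that, with orthogonal complements taken in $L_0^2$,
\begin{equation}\label{Tangent}
\mathcal C_m^\perp\subset\mathcal T_m .
\end{equation}
Granting this, let $\dot s$ approach the residual of $u'Y$ on $\mathcal C_m$. Then $d^2/I$ approaches $u'\Lambda_m(H^\eta,F)u$. The theorem follows from \eqref{Concave} by letting $\eta\to0$.

\paragraph{Proof of \eqref{Tangent} for $m=2$.} We prove the equivalent inclusion $\mathcal T_2^\perp\subset\mathcal C_2$. Let $f\in\mathcal T_2^\perp$, so that $\E[fs]=0$ for all scores $s$. The allowed functions $q_k$ are dense in the orthogonal complement of the quadratic polynomials, because bounded functions are dense and the codimension is finite. Using a countable dense family of them, we find that $z\mapsto f(x+v^{1/2}z,v)$ is a polynomial of degree at most two for almost all $(x,v)$. Hence
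\[
f=\alpha_1(V)'Y+\mathrm{tr}\big[\alpha_2(V)\{YY'-V-\Var(U)\}\big]
\]
with $\alpha_2$ symmetric. The conditional variance matrix of the distinct monomials $Y_j$, $Y_jY_k$ is continuous and nonsingular on the support of $F$. So $\alpha_1$ and $\alpha_2$ are square integrable. Orthogonality to all $h(U)$ gives
\[
0=\E[f|U]=\E[\alpha_1(V)]'U+\mathrm{tr}\big[\E[\alpha_2(V)]\{UU'-\Var(U)\}\big].
\]
Since $H^\eta$ has full support, $\alpha_1(V)$ and $\alpha_2(V)$ are centered. Thus $f\in\mathcal C_2$.

\paragraph{Proof of \eqref{Tangent} for $m=\infty$.} Let $\nu_v$ be the $\mathcal N(0,v)$ density, $p_v=H^\eta*\nu_v$, and $\mathbb L=L^2(dy/\rho(y))$. By the Cauchy--Schwarz inequality, $\mathbb L\subset L^1(dy)$. The density $\rho$ inherits from $\omega$ the inequality
\[
\rho(y+z)\le(1+\|z\|)^{D+9}\rho(y).
\]
This has two consequences. First, translation by $z$ has norm at most $(1+\|z\|)^{(D+9)/2}$ on $\mathbb L$ and is strongly continuous. Convolution with a Schwartz function is therefore bounded on $\mathbb L$, and convolution with $\nu_v$ is bounded uniformly over the support of $F$. Second, since $\nu_v\le C\omega$, we have $\eta\rho/C\le p_v\le C\rho$ on that support. So, with $q_v=f(\cdot,v)p_v$, the squared norm $\E f^2$ is equivalent to $\int\|q_v\|_{\mathbb L}^2\,dF(v)$.

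Let $f\in\mathcal C_\infty^\perp$, and let $q^\wedge(t)=\int e^{it'y}q(y)dy$. For each $t$, orthogonality to \eqref{Gen} says that $q_v^\wedge(t)e^{t'vt/2}$ is $F$-almost surely constant in $v$. Using rational $t$ and continuity, we can find $v_0$ with $q_{v_0}\in\mathbb L$ and $\int q_{v_0}=0$ such that, for almost all $v$,
\begin{equation}\label{Fourier}
q_v^\wedge(t)e^{t'vt/2}=q_{v_0}^\wedge(t)e^{t'v_0t/2}\quad\text{for all }t .
\end{equation}

Choose a real Schwartz function $k$ with $\int k=1$ and $k^\wedge$ compactly supported, and let $k_j(x)=j^Dk(jx)$. By the properties of translations, $q_v*k_j\to q_v$ in $\mathbb L$ and $\|q_v*k_j\|_{\mathbb L}\le C\|q_v\|_{\mathbb L}$. By dominated convergence, $f_j(y,v)=(q_v*k_j)(y)/p_v(y)$ tends to $f$ in $L_0^2$. It suffices to show that $f_j\in\mathcal T_\infty$.

Let $\widetilde k_j$ be the real Schwartz function with transform $k_j^\wedge(t)e^{t'v_0t/2}$, and let $\mu_j=q_{v_0}*\widetilde k_j\in\mathbb L$. Then $\int\mu_j=0$, and \eqref{Fourier} gives $q_v*k_j=\mu_j*\nu_v$. Approximate $\mu_j$ in $\mathbb L$ by functions $h_0\rho$, with $h_0$ bounded and $\int h_0\rho=0$. Because $H^\eta\ge\eta\rho\,dx$, the measure $h_0\rho\,dx$ has a bounded centered density $h$ with respect to $H^\eta$. The corresponding score is
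\[
\E[h(U)|Y=y,V=v]=\frac{((h_0\rho)*\nu_v)(y)}{p_v(y)},
\]
and these scores converge to $f_j$ in $L_0^2$.\hfill$\Box$

\subsection{Proof of Theorem \ref{Gain}}

By Proposition \ref{Bounds}(i), we may replace $\Lambda_m$ by $\Lambda_{\min}$ and take the supremum over $S$ and $F$. The ratio is unchanged when $S$ and $V$ are multiplied by the same constant.

\paragraph{Dimension one.} Let $r=\sqrt R$ and normalise $V\in[1/r,r]$. Then $(1+V^{-1})^2\le4K(r)V^{-1}$. Put $t=\E V^{-1}$ and $w=(1+V^{-1})/(1+t)$, so that $\E w=1$. Since $4t\le(1+t)^2$,
\[
\Lambda_1\le\E[w^2(S+V)]\le4K(r)\frac{St+1}{(1+t)^2}\le K(r)\Big(S+\frac1t\Big)=K(r)\Lambda_{\min}.
\]
Equality holds for $F=F_r$ and $S=1$, by \eqref{Fr}.

\paragraph{Higher dimensions.} Normalise $\Id\preceq V\preceq R\,\Id$, so that $V+RV^{-1}\preceq(1+R)\Id$. As $1+R-Rx\le K(R)/x$ for $x>0$, we get $\E V\preceq K(R)(\E V^{-1})^{-1}$. Therefore
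\[
\Lambda_1\preceq S+\E V\preceq K(R)\Lambda_{\min},
\]
where $S+\E V$ is the variance under equal weights.

Conversely, let $V$ equal $\Id$ except that $V_{12}=V_{21}=\pm c$ with equal probabilities, where $c=(R-1)/(R+1)$. Its spread is $R$. For diagonal $S$,
\[
[\Lambda_1]_{11}=S_{11}+1-\frac{c^2}{1+S_{22}},\qquad[\Lambda_{\min}]_{11}=S_{11}+1-c^2 .
\]
As $S_{11}\to0$ and $S_{22}\to\infty$, the ratio tends to $1/(1-c^2)=K(R)$.\hfill$\Box$

\subsection{Proof of Theorem \ref{Kurtosis}}

By rescaling, take $S=1$. Let $Y_v=U+\sqrt vZ$. Let $\Pi_v$ be the $L^2$ projection on the polynomials in $Y_v$ of degree at most two if $m=2$, and on all functions of $Y_v$ if $m=\infty$. Put $\varrho_m(v)=\E(\Pi_vU)^2\in(0,1]$.

\paragraph{Reduction to a prediction problem.} We claim that
\begin{equation}\label{Pred}
\sup_F\frac{\Lambda_1}{\Lambda_m}\le\sup_{v>0}\,(1+v)\varrho_m(v),\quad\text{with equality if $H$ is a two-point law.}
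\end{equation}
Let $\psi=Y-c$, where $c$ is a finite combination of variables \eqref{Gen}. By \eqref{Heat}, $\E[c|U]=0$, so $\E[\psi U]=1$. Given $V=v$, we may replace $U$ by $\Pi_vU$ in this expectation. The Cauchy--Schwarz inequality gives $1\le\E\psi^2\,\E\varrho_m(V)$. Thus $\Lambda_m^{-1}\le\E\varrho_m(V)$. As $\Lambda_1^{-1}=\E(1+V)^{-1}$, the inequality in \eqref{Pred} follows.

For the converse, suppose that $V\le v$. Let $k$ be quadratic if $m=2$ and bounded if $m=\infty$, with $\E k(Y_v)=0$. With $Z'$ an independent standard normal, put
\[
Q_k=\E\big[k(Y+\sqrt{v-V}Z')\,\big|\,U,V,Z\big].
\]
Then, for every bounded function $W$ of $V$ with mean one,
\begin{equation}\label{Lift}
WY+(1-W)Q_k\in Y+\mathcal C_m .
\end{equation}
This is immediate for quadratic $k$. For bounded $k$, approximate $k(Y_v)$ in $L^2$ by centered trigonometric polynomials. The map $k\mapsto Q_k$ is an $L^2$ contraction, and sends $e^{ity}$ to $e^{-t^2v/2}e^{itY+t^2V/2}$, which proves \eqref{Lift}.

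Now let $H$ be a two-point law, fix $v$, and take $k(Y_v)=\Pi_vU/\varrho_m(v)$. The variable $\E[k(Y_v)|U]$ is affine in $U$, is centered, and has covariance one with $U$. It therefore equals $U$. Let $V=a<v$ with probability $p$ and $V=v$ otherwise, and let $W=\mathbb I(V=a)/p$. As $a\to0$, conditionally on $V=a$, both $Y$ and $Q_k$ tend to $U$ in $L^2$. By \eqref{Lift},
\[
\limsup_{a\to0}\Lambda_m\le p+\frac{1-p}{\varrho_m(v)},\qquad\lim_{a\to0}\Lambda_1=\Big(p+\frac{1-p}{1+v}\Big)^{-1}.
\]
Letting $p\to0$ proves \eqref{Pred}.

\paragraph{The case $m=2$.} Let $\mu_3=\E U^3$. We have $\mu_3^2\le\Var(U^2)\le\beta-1$, with equalities for $H_L$ when $\ell^2=\beta-1$. Orthogonalising $Y_v^2$ against $1$ and $Y_v$ gives
\[
(1+v)\varrho_2(v)=1+\frac{\mu_3^2v^2/(1+v)}{\Var(U^2)+4v+2v^2-\mu_3^2/(1+v)}\le1+\frac{\mu_3^2v}{\mu_3^2+2(v+1)(v+2)},
\]
with equality for $H_L$. The maximum of the right side over $v$ is $1+\mu_3^2/(6+\sqrt{8\mu_3^2+32})$, which increases with $\mu_3^2$. The formula for $\Delta_2(\infty,\beta)$ follows from \eqref{Pred}.

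\paragraph{The case $m=\infty$, upper bound.} Let $\beta\to\infty$ and fix $\epsilon\in(0,1/2)$. Since $\varrho_\infty\le1$, only $v>\beta/(2\log\beta)$ needs attention. Put $t_1=\frac12v\log\beta$ and $t_2=2(1-\epsilon)v\log\beta$. Write $U=U_1+U_2+U_3$, by restricting $U$ to the events $U^2\le t_1$, $t_1<U^2\le t_2$ and $U^2>t_2$. By Jensen's inequality, the density of $Y_v$ is at least $e^{-1/(2v)}\nu_v\ge\nu_v/2$.

We have $(\E U_1^{j+1})^2\le t_1^{j-1}$ for all $j\ge0$, where the case $j=0$ uses $\E U=0$. With $U_1'$ an independent copy of $U_1$,
\[
\E(\Pi_vU_1)^2\le2\int\frac{(\E[U_1\nu_v(y-U_1)])^2}{\nu_v(y)}dy=2\E\big[U_1U_1'e^{U_1U_1'/v}\big]\le\frac{2e^{t_1/v}}{t_1}=\frac{4\sqrt\beta}{v\log\beta}.
\]
Next let $\pi(y)=\Prob(U_2\ne0|Y_v=y)$. The conditional Cauchy--Schwarz inequality gives
\[
\E(\Pi_vU_2)^2\le\E[U_2^2\pi(Y_v)]\le\frac\beta{t_1}\sup_{x^2\le t_2}\E\pi(x+\sqrt vZ).
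\]
Regard $\pi$ as a test of $\mathcal N(0,v)$. Its size is at most $2\Prob(U_2\ne0)\le2/t_1\le8/\beta$. The upper $8/\beta$ quantile of $Z$ is asymptotic to $\sqrt{2\log\beta}$, while $|x|/\sqrt v\le\sqrt{2(1-\epsilon)\log\beta}$. By the Neyman--Pearson lemma, the supremum tends to zero uniformly in $H$ and $v$. So $v\,\E(\Pi_vU_2)^2=o(\beta/\log\beta)$.

Finally, $\E(\Pi_vU_3)^2\le\E U_3^2\le\beta/t_2$. The triangle inequality yields, uniformly,
\[
(1+v)\varrho_\infty(v)\le\frac{(1+o(1))\beta}{2(1-\epsilon)\log\beta}.
\]

\paragraph{The case $m=\infty$, lower bound.} Take $H_L$ with $L^2=\beta$, and $v=\beta/\{2(1+\epsilon)\log\beta\}$. Choose $c\in(0,1)$ with $c^2(1+\epsilon)>1$. Predicting $U$ by $L\,\mathbb I(Y_v>cL)$ shows that
\[
1-\varrho_\infty(v)\le\Prob\big(\sqrt vZ\le-(1-c)L\big)+\frac1\beta+4\beta e^{-c^2\beta/(2v)}\longrightarrow0 .
\]
By \eqref{Pred}, $\Delta_\infty(\infty,\beta)\ge(1+o(1))v$. Letting $\epsilon\to0$ in the two bounds gives $\Delta_\infty(\infty,\beta)\sim\beta/(2\log\beta)$.

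\paragraph{Both restrictions.} The upper bound follows from Theorem \ref{Gain} and monotonicity in $R$. Since $\Delta_m\ge1$ and $\Delta_m(\infty,\beta)$ is bounded for bounded $\beta$, we may take $\beta$ large in the lower bound. Use $H_L$ with $L^2=\beta$, the design $F_r$, and $W=1/V$. By \eqref{Fr} and \eqref{Split},
\[
\Lambda_1\ge r/2,\qquad\Lambda_m^{1/2}\le\sqrt2+\|(1-W)(Q-U)\|_2,
\]
for any $Q$ such that $WY+(1-W)Q\in Y+\mathcal C_m$.

For $m=2$, take $r=\min(\sqrt R,\ell)$ and $Q=(Y^2-V-1)/\ell$. By \eqref{HL},
\[
\|(1-W)(Q-U)\|_2^2=\ell^{-2}\,\E[(V-1)^2(4/V+2)]\le6r^2/\ell^2\le6 .
\]

For $m=\infty$, take $r=\min\{\sqrt R,\beta/(16\log\beta)\}$, and let $Q=Q_k$ in \eqref{Lift} with $v=r$ and $k(Y_r)=\Pi_rU$. Jensen's inequality, and comparison with the predictor which picks the atom nearest to $Y_r$, give
\[
\E[(Q-U)^2|V]\le1-\varrho_\infty(r)\le4\beta e^{-\beta/(8r)}\le4/\beta .
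\]
As $\E(1-W)^2\le r\le\beta$, it follows that $\|(1-W)(Q-U)\|_2^2\le4$.

In both cases the spread is at most $R$ and $\Lambda_m\le15$, so $\Delta_m(R,\beta)\ge r/30$. By the first part of the theorem and $K(\sqrt R)\le\sqrt R$, the chosen $r$ is at least an absolute constant times $\min\{K(\sqrt R),\Delta_m(\infty,\beta)\}$.\hfill$\Box$

\end{document}
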